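# High-Dimensional Covariance Estimation with Sparse Spikes and a Sparse Background: The Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study covariance matrices made of $r$ bounded spikes with $s$-sparse directions and an unknown background with $m$-sparse rows. For fixed $r$, Kutateladze and Seregina [2021] gave the spectral-norm rate $m\sqrt{s\log p/n}$. For every $r$, we construct an estimator with rate $\sqrt{K\log p/n}$, where
$$K=m^2+m\sqrt{rs}+r\min(m,s)+s\sqrt r .$$
It needs no eigengap, no initial estimate and no knowledge of $r$, $s$ or $m$. The rate is minimax optimal under approximate sparsity, and optimal within a factor $\log p$ under exact sparsity. For fixed $r$ it reduces to $(m+\sqrt s)\sqrt{\log p/n}$, which is sharp already for exactly sparse orthonormal eigenvectors. For growing $r$ the two kinds of sparsity interact: estimating the sum can be polynomially harder than estimating either component alone.

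JEL Classification: C13, C38, C55

Keywords: Minimax rate, Spiked covariance, Weak factors, Sparse loadings, Low rank plus sparse

## 1 Introduction

Large panels in economics and finance often display two kinds of dependence. Some factors move moderately sized groups of series, and each series is also correlated with a few others for reasons of its own. When the factors are weak and the dimension $p$ is at least comparable to the sample size $n$, principal components cannot separate the two.

Kutateladze and Seregina [2021] model this situation by a rank-$r$ matrix with $s$-sparse eigenvectors plus a matrix with $m$ nonzero entries per row. Their main result, Theorem 3, bounds the spectral error by $O_{\mathbb P}(m\sqrt{s\log p/n})$, a rate they describe as optimal. The rank is known and fixed, an eigengap and a good starting vector are required, and the proof treats one spike.

This paper improves that theorem and determines the dependence on all three structural parameters. The effective dimension of the problem is
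$$K=m^2+m\sqrt{rs}+r(m\wedge s)+s\sqrt r. \tag{1}$$
For fixed rank, the product $m\sqrt s$ is therefore replaced by the sum $m+\sqrt s$, and the earlier rate is suboptimal whenever both $m$ and $s$ diverge.

The main finding concerns the two middle terms of (1). The outer terms arise when only one component is present, and one might expect the two costs simply to add. They do not. A sparse background can erase the evidence from which the spike directions would be learned, and the middle terms measure this loss.

Our estimator uses exhaustive search, so for growing rank the result concerns statistical limits and not computation. For fixed rank we also give a simple thresholding step that attains the optimal rate.

Section 2 reviews earlier work. Section 3 presents the model, the estimator and the lower bounds. Section 4 compares the rates, and Section 5 lists what remains open. Proofs are in the Appendix.

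**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\|v\|_0$ for the number of nonzero entries. Let $\langle A,B\rangle=\operatorname{tr}(A'B)$. The matrix $A_\Gamma$ agrees with $A$ at the positions in $\Gamma$ and is zero elsewhere. The projection onto the coordinates in $T$ is $\Pi_T$. The unit vector with equal positive entries, in the dimension required, is $\iota$. Positive constants $c,C$ depend only on the numbers $M$ and $\gamma$ introduced below. Throughout,
$$\tau=\sqrt{\frac{\log p}{n}} .$$

## 2 Background & Related Literature

### 2.1 One Sparse Component

Without spikes, thresholding attains the rate $m\tau$ (Bickel and Levina [2008]). Cai and Zhou [2012] proved that this is optimal.

With an identity background and bounded spikes whose eigenvectors share a support of size $k$, Cai et al. [2015] found the minimax rate $\sqrt{k\log(ep/k)/n}$. If the supports differ, their theorem applies with $k=rs$ and gives $\sqrt{rs}\,\tau$. For column-sparse loadings and a scalar background, Pati et al. [2014] obtained a posterior rate that equals $r^{3/2}\sqrt{s\log n}\,\tau$ when the spikes are bounded. They left the optimal dependence on $r$ open. Ohn et al. [2023] give an adaptive posterior that is nearly optimal for bounded rank. Vu and Lei [2013] study column-sparse subspaces under Frobenius loss.

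### 2.2 Two Components

Work on low-rank plus sparse matrices usually makes the decomposition identifiable, through pervasive factors (Fan et al. [2013]) or incoherence (Candès et al. [2011]). Bounded sparse spikes satisfy neither condition.

The closest papers are Kutateladze and Seregina [2021] and Luo [2011]. The latter treats one sparse spike over a sparse background, where thresholding gives $(m+s)\tau$. Yuan and Zhang [2013] and Kumar et al. [2026] recover sparse leading eigenvectors over general backgrounds, but their target is not the whole matrix. We know of no earlier determination of the minimax risk when both sparse components are unknown.

Several of our tools are borrowed.

- The row weights in Lemma 2 are a version of the leverage reweighting of Cohen et al. [2015].
- The sparsification step is Maurey's empirical method (Pisier [1981]), and the final selection follows Yatracos [1985].
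- Step 5 of the lower bound uses the prior of Cai and Zhou [2012].
- Lemma 6 uses moment matching in the manner of Lepski et al. [1999]. The idea that sparse contamination can mask a small shift appears in Cai and Jin [2010].

## 3 Model

Fix $M\ge10$ and integers $r,s,m\in\{1,\dots,p\}$.

**Assumption 1** (Sampling). *We observe $X_t=\Psi\xi_t$ for $t\le n$, where $\Psi\Psi'=\Sigma$. The coordinates of all the $\xi_t$ are independent, with mean zero, variance one and sub-Gaussian norm at most $M$. Also $p\ge3$ and $3\le n\le p^M$.*

**Assumption 2** (Bounded spikes). *We have $\Sigma=L+\Omega$, where $0\preceq\Omega\preceq MI$ and $L=U\Lambda U'$. The matrix $\Lambda$ is diagonal with entries in $[0,M]$. The matrix $U$ has at most $r$ columns and satisfies $M^{-1}I\preceq U'U\preceq MI$.*

**Remark.** Spikes may coincide, vanish, or lie below $\|\Omega\|$. The pair $(L,\Omega)$ need not be identifiable.

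We measure sparsity by the capped $\ell_1$ norm, as in Ren et al. [2015]:
$$\operatorname{sp}(v)=\sum_i\min(1,|v_i|/\tau).$$

**Assumption 3** (Double sparsity). *Each column $u$ of $U$ has $\operatorname{sp}(u)\le s$, and each column $\omega$ of $\Omega$ has $\operatorname{sp}(\omega)\le m$.*

**Remark.** We have $\operatorname{sp}(v)\le\|v\|_0$, and $\operatorname{sp}(v)\le\tau^{-q}\sum_i|v_i|^q$ for $0<q\le1$. Exact sparsity and $\ell_q$ balls are thus both covered.

Call a pair $(L,\Omega)$ *admissible* if it satisfies Assumptions 2 and 3. We consider three nested classes, $\mathcal F_\perp\subset\mathcal F_0\subset\mathcal F$.

- $\mathcal F$ contains the sums $L+\Omega$ of all admissible pairs.
- $\mathcal F_0$ has $\|\cdot\|_0$ in place of $\operatorname{sp}$.
- $\mathcal F_\perp$ further requires $U'U=I$.

The smallest class is the model in equations (4) and (5) of Kutateladze and Seregina [2021], without their eigengap. As in their simulation design, $\Omega$ is not required to annihilate the spike directions.

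**Example.** Let the $r$ columns of $Y$ be normalized indicators of disjoint sets of size $b$, none containing coordinate 1. Put $y=Y\iota$ and $\Lambda=I$. For $0<\theta\le1$, take
$$U=Y+\theta e_1\iota',\qquad \Omega=2I-YY',\qquad \Sigma=2I+\theta(ye_1'+e_1y')+\theta^2e_1e_1'. \tag{2}$$
Then $\Sigma\in\mathcal F_0$ whenever $b\le m\wedge(s-1)$. Over an identity background, the blocks of $YY'$ would reveal $y$. Here they have been cancelled, and all $rb$ coordinates of $y$ must be located from one weak row. This is the origin of the term $r(m\wedge s)$.

### 3.1 Estimator

Split the sample into three nearly equal parts, with second-moment matrices $S_1,S_2,S_3$. The first two stages are run for each triple $(r,s,m)$. The constants $C_1,C_2$ are sufficiently large in terms of $M$.

**Stage 1 (pilot).** Put $\phi=\sqrt{rs}\,\tau$. Appendix A.2 constructs a deterministic set $\mathcal N$ of at most $p^{Crs}$ admissible low-rank parts that approximates every admissible $L$ within $C\phi$ in Frobenius norm. Lemma 2 assigns a diagonal weight matrix $G_A$ to each matrix $A$ of rank at most $2r$. Let
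$$\mathcal H=\{G_A^2A:\ A=L_1-L_2,\ L_1,L_2\in\mathcal N\}.$$
Let $\mathcal C$ be the set of admissible pairs such that
$$\|S_1-L-\Omega\|_{\max}\le C_1\tau,\qquad |\langle H,S_1-L-\Omega\rangle|\le C_1(\phi\|H\|_F+\phi^2)\quad\text{for all }H\in\mathcal H. \tag{3}$$
Choose any $(L_0,\Omega_0)\in\mathcal C$, and define
$$\mathcal Z_k=\{v+z:\ v\in\operatorname{range}(L_0),\ \|z\|_0\le k\}.$$

**Stage 2 (refit).** With $k=\lceil1200K\rceil$, choose $(\widehat L,\widehat\Omega)\in\mathcal C$ such that
$$|z'(S_2-\widehat L-\widehat\Omega)z|\le C_2\tau\sqrt K\,\|z\|^2\quad\text{for all }z\in\mathcal Z_k. \tag{4}$$
The candidate for the triple $a=(r,s,m)$ is $\widehat\Sigma_a=\widehat L+\widehat\Omega$. Set it to zero if $K\tau^2>1$ or if either stage is infeasible. All constraints are semialgebraic, so the choices can be made measurably.

**Stage 3 (selection).** For each pair of candidates, let $x_{ab}$ be a unit eigenvector of $\widehat\Sigma_a-\widehat\Sigma_b$ for an eigenvalue of largest modulus. Put $[B]=\max_{a,b}|x_{ab}'Bx_{ab}|$. The estimator $\widehat\Sigma$ is a candidate minimizing $[\widehat\Sigma_a-S_3]$. It is positive semidefinite and depends only on the data and $M$.

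**Theorem 1** (Upper bound). *Under Assumptions 1–3, with probability at least $1-p^{-M}$,*
$$\|\widehat\Sigma-\Sigma\|\le C\sqrt{\frac{\{m^2+m\sqrt{rs}+r(m\wedge s)+s\sqrt r\}\log p}{n}}.$$
*The same bound holds for $\mathbb E\|\widehat\Sigma-\Sigma\|$.*

*Proof.* See Appendix A.2. □

The pilot cannot be expected to estimate $L$, which is not identified. The proof shows that it does so outside $O(rm)$ unknown rows. This is enough to place the leading eigenvector of a large error near $\mathcal Z_k$, where (4) controls it.

**Corollary 1.1.** *For bounded $r$, $\|\widehat\Sigma-\Sigma\|=O_{\mathbb P}\big((m+\sqrt s)\sqrt{\log p/n}\big)$.*

For bounded rank, exhaustive search is unnecessary once a good estimate of $L$ is available. Let $S$ be the full-sample second-moment matrix, and let $\eta$ denote entrywise soft thresholding at level $C_1\tau$.

**Proposition 1.** *Under Assumptions 2 and 3, on the event $\|S-\Sigma\|_{\max}\le C_1\tau$, every symmetric $\widetilde L$ satisfies*
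$$\|\widetilde L+\eta(S-\widetilde L)-\Sigma\|\le Cm\tau+\|\widetilde L-L\|_F .$$

*Proof.* See Appendix A.3. □

Hence, whenever truncated power iteration estimates $L$ within $O_{\mathbb P}(\sqrt s\,\tau)$, thresholding the residual at order $\tau$ attains the rate of Corollary 1.1.

### 3.2 Optimality

Let $\mathcal R(\mathcal G)=\inf_{\widetilde\Sigma}\sup_{\Sigma\in\mathcal G}\mathbb E\|\widetilde\Sigma-\Sigma\|$ be the minimax risk for $n$ independent $N(0,\Sigma)$ observations.

**Theorem 2** (Lower bounds). *Fix $\gamma\in(0,1)$. Suppose that $p\ge p_0(\gamma)$, $s\ge2$ and*
$$m^2+rs\le\min\{n/\log p,\ p^{1-\gamma}\}. \tag{5}$$
*Then*
$$\begin{aligned}
\mathcal R(\mathcal F)&\ge c\tau\sqrt K,\\
\mathcal R(\mathcal F_0)&\ge c\tau\sqrt{m^2+s+r(m\wedge s)+K/\log^2p},\\
\mathcal R(\mathcal F_\perp)&\ge c\tau\sqrt{m^2+s+m(r\wedge s)}.
\end{aligned}$$

*Proof.* See Appendix A.4. □

**Corollary 2.1.** *Under the conditions of both theorems, $\mathcal R(\mathcal F)\asymp\tau\sqrt K$, and $\mathcal R(\mathcal F_0)$ is within a factor $C\log p$ of this rate. Moreover, $\mathcal R(\mathcal F_\perp)\asymp\tau\sqrt K$ in each of these cases:*

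1. *$r$ is bounded;*
2. *$m^2\gtrsim rs$;*
3. *$r\asymp s$ and $m^2\gtrsim s$.*

### 3.3 Factor Model Framework

Suppose $X_t=Bf_t+\varepsilon_t$, where the factors have identity covariance and are uncorrelated with the errors, whose covariance is $\Omega$. Then $\Sigma=BB'+\Omega$. Normalizing the columns of $B$ gives $B=U\Lambda^{1/2}$.

Rotating the factors generally destroys sparsity, so one cannot take $U'U=I$ without loss of generality. Assumption 2 asks only that the normalized loadings be well conditioned. Their supports may overlap, and the factors may be arbitrarily weak.

## 4 Numerical Comparison

Since the estimator is not practical to compute, we compare rates and do not report simulations. Table 1 lists the exponent $e$ in a rate $s^e\tau$.

The *joint support* column is $(m+\sqrt{rs})\tau$, the sum of the bounds of Cai and Zhou [2012] and Cai et al. [2015]. The *separate* column adds $m\tau$ to the bound of Theorem 1 for a diagonal background. It is the rate one would obtain if the two components did not interact.

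Table 1: Exponents of $s$.

| $r$ | $m$ | Kutateladze–Seregina | Joint support | Separate | Theorem 1 | Sharp over |
|---|---|---|---|---|---|---|
| $1$ | $s^{1/2}$ | $1$ | $1/2$ | $1/2$ | $1/2$ | $\mathcal F_\perp$ |
| $s^{1/2}$ | $s^{5/8}$ | not covered | $3/4$ | $5/8$ | $11/16$ | $\mathcal F$; $\mathcal F_0$ up to $\log p$ |
| $s$ | $s^{3/4}$ | not covered | $1$ | $3/4$ | $7/8$ | $\mathcal F_\perp$ |
| $s^2$ | $s^{1/2}$ | not covered | $3/2$ | $1$ | $5/4$ | $\mathcal F_0$ |

In the last three rows the minimax rate lies strictly between the two benchmarks. The third row shows that the interaction occurs even with exactly sparse orthonormal eigenvectors.

## 5 Concluding Remarks

For a fixed number of spikes, the costs of sparse eigenvectors and of a sparse background add. For a growing number, two mixed terms appear, and (1) accounts for both.

Three questions remain open. We do not know whether exact orthogonality can reduce the mixed terms outside the cases in Corollary 2.1. Our lower bounds assume (5), and they leave a logarithmic gap under exact sparsity. Finally, we have no polynomial-time estimator attaining Theorem 1 for growing rank.

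## Appendix

### A.1 Useful Lemmas

**Lemma 1** (Hanson–Wright; Rudelson and Vershynin [2013]). *Under Assumptions 1 and 2, for fixed $H$, $t>0$ and $j\le3$, with probability at least $1-2e^{-t}$,*
$$|\langle H,S_j-\Sigma\rangle|\le C\big(\|H\|_F\sqrt{t/n}+\|H\|\,t/n\big).$$

This is their inequality applied to the block-diagonal matrix with blocks $\Psi'H\Psi$.

**Lemma 2.** *Let $A$ be a $p\times p$ matrix of rank at most $2r$. There are a set $T$ with $|T|\le400rm$ and a diagonal matrix $G=G_A$, with entries in $[0,1]$ and equal to one outside $T$, such that*
$$\|GA_\Gamma\|_F\le\tfrac1{10}\|GA\|_F,\qquad\|GA_\Gamma\|\le\tfrac1{10}\|GA\|$$
*for every set $\Gamma$ with at most $2m$ positions in each column.*

*Proof.* Put $\alpha=1/(200m)$. Let $v_i'$ be the rows of a $p\times2r$ matrix whose range contains that of $A$. For $\epsilon>0$, minimize
$$\log\det Q(w)-\alpha\sum_i\log w_i,\qquad Q(w)=\epsilon I+\sum_iw_iv_iv_i',$$
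over $w\in(0,1]^p$. A minimizer exists because the objective diverges when any $w_i\to0$.

At the minimizer, the first-order conditions give $h_i:=w_iv_i'Q^{-1}v_i\le\alpha$, with equality if $w_i<1$. Since $\sum_ih_i\le2r$, the set $T=\{i:w_i<1\}$ has at most $2r/\alpha$ elements. By Cauchy–Schwarz, $w_i(v_i'u)^2\le\alpha\,u'Qu$ for every $u$.

Let $\epsilon\to0$ along a sequence on which $T$ is constant and $w$ converges, and put $G=\operatorname{diag}(\sqrt{w_i})$ in the limit. Then
$$(GAx)_i^2\le\alpha\|GAx\|^2\quad\text{for all }x\text{ and }i.$$
Taking $x=e_l$ and summing over $(i,l)\in\Gamma$ proves the first claim. The display also shows that each row of $GA$ has squared norm at most $\alpha\|GA\|^2$. For unit $y$, therefore,
$$\|(GA_\Gamma)'y\|^2\le2m\sum_{i,l}y_i^2(GA)_{il}^2\le2m\alpha\|GA\|^2. \qquad\square$$

**Lemma 3.** *Let $(L_1,\Omega_1)$ and $(L_2,\Omega_2)$ belong to $\mathcal C$. Put $A=L_1-L_2$ and $D=A+\Omega_1-\Omega_2$. There is a set $\Gamma$ with at most $2m$ positions per column such that $D=A_{\Gamma^c}+N$ and $\|N\|\le Cm\tau$.*

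*Proof.* Let $\Gamma$ contain the positions where $\Omega_1$ or $\Omega_2$ has modulus at least $\tau$. Then $N=D_\Gamma+(\Omega_1-\Omega_2)_{\Gamma^c}$ is symmetric. By (3), $\|D\|_{\max}\le2C_1\tau$. The absolute row sums of $N$ are thus at most $(4C_1+2)m\tau$. □

For the remaining lemmas, write $P_\Sigma=N(0,\Sigma)^{\otimes n}$. If $\Sigma_1,\Sigma_2\succeq I$ and $D=\Sigma_1-\Sigma_2$, the formula for the symmetrized divergence gives
$$\operatorname{KL}(P_{\Sigma_1},P_{\Sigma_2})\le\tfrac n2\operatorname{tr}(\Sigma_1^{-1}D\Sigma_2^{-1}D)\le\tfrac n2\|D\|_F^2. \tag{6}$$
Fix a sufficiently small $\delta=\delta(\gamma)\le1/8$.

**Lemma 4** (Fano). *Let $p\ge p_0(\gamma)$, $1\le k\le p^{1-\gamma}$ and $\theta\le2\delta\tau\sqrt k$. Let $y$ range over the unit vectors with $k$ entries equal to $k^{-1/2}$, supported in a fixed set of at least $p/2$ coordinates. Suppose matrices $\Sigma_y\in\mathcal G$ satisfy $\Sigma_y\succeq I$ and*
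$$\tfrac12\theta\|y-y^*\|\le\|\Sigma_y-\Sigma_{y^*}\|\le\|\Sigma_y-\Sigma_{y^*}\|_F\le4\theta .$$
*Then $\mathcal R(\mathcal G)\ge c\theta$.*

*Proof.* The sparse Varshamov–Gilbert bound (Massart [2007], Lemma 4.10) gives at least $\exp(ck\log p)$ such vectors at mutual distance at least $1/2$. By (6), the divergences are at most $32\delta^2k\log p$. Fano's inequality applies for small $\delta$. □

**Lemma 5** (Assouad). *For $\sigma\in\{\pm1\}^k$, let $\bar P_\sigma$ be a mixture of laws indexed by an auxiliary variable whose distribution does not depend on $\sigma$. Suppose that, on an auxiliary event of probability at least $7/8$, the mixed law is $P_\Sigma$ with $\Sigma\in\mathcal G$ and*
$$\sigma_i(\Sigma x)_i\ge\theta/\sqrt k$$
*on $k$ fixed coordinates, for a fixed unit vector $x$. If changing one sign moves $\bar P_\sigma$ by at most $1/2$ in total variation, then $\mathcal R(\mathcal G)\ge\theta/8$.*

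*Proof.* Draw $\sigma$ uniformly and estimate $\sigma_i$ by the sign of $(\widetilde\Sigma x)_i$. The fraction $f$ of wrong signs has expectation at least $1/4$. On the stated event, $\|\widetilde\Sigma-\Sigma\|\ge\theta\sqrt f\ge\theta f$. The complement contributes at most $1/8$ to $\mathbb Ef$. □

**Lemma 6.** *Let $0<a\le1/(4\sqrt n)$ and $0\le t\le a/2$, and let $q\ge1$ be an integer. There is a random variable $\zeta\in[-a,a]$ with $\mathbb P(\zeta\ne t)\le2qt/a$ such that*
$$\operatorname{TV}\big(\mathbb EP_{\Sigma+\zeta E},\ \mathbb EP_{\Sigma-\zeta E}\big)\le4\cdot2^{-q}$$
*for every $\Sigma\succeq I$ and every $E=e_ie_l'+e_le_i'$ with $i\ne l$.*

*Proof.* Let $f$ be an odd polynomial of degree at most $q$, with supremum norm $\|f\|_\infty$ on $[-a,a]$. Bernstein's inequality, $|f'(u)|\le q\|f\|_\infty/\sqrt{a^2-u^2}$, gives $|f(t)|\le(2qt/a)\|f\|_\infty$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-a,a]$, of total variation at most $2qt/a$, with $\int f\,d\nu=-f(t)$ for all such $f$. Reflecting its negative part about zero and changing the sign of that part makes $\nu$ positive without changing these integrals. Add a unit mass at $t$ and normalize. The resulting variable $\zeta$ satisfies the probability bound, and its odd moments vanish up to order $q$.

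Fix an event $B$ and put $\psi(z)=P_{\Sigma+zE}(B)$. The matrix $\Sigma^{-1/2}E\Sigma^{-1/2}$ has two nonzero eigenvalues, both in $[-1,1]$. After a linear change of variables, $z$ enters the density only through $2n$ univariate normal factors with variances $v=1+z\lambda$, where $|\lambda|\le1$. Hence $\psi$ extends holomorphically to $|z|<1$.

For $|z|\le1/2$, each such factor has $L^1$ norm
$$(|v|/\operatorname{Re}v)^{1/2}\le(1+4|z|^2)^{1/4}\le e^{|z|^2}.$$
Thus $|\psi(z)|\le2$ for $|z|\le1/(2\sqrt n)$. By Cauchy's estimate, the Taylor coefficients satisfy $|\psi_j|a^j\le2\cdot2^{-j}$. Only odd orders above $q$ contribute to $\mathbb E\psi(\zeta)-\mathbb E\psi(-\zeta)$, and their total is at most $4\cdot2^{-q}$. □

### A.2 Proof of Theorem 1

The truth and all candidates have norm at most $M^2+M$. We may therefore assume $K\tau^2\le1$. Steps 1–4 concern the candidate for the true triple.

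**Step 1: the net and feasibility.** Round the entries of each admissible $(U,\Lambda)$ toward zero to multiples of $\tau$. Each rounded column has at most $s$ nonzero entries, and $1/\tau\le p^{M/2}$. There are thus at most $p^{Crs}$ outcomes. For each outcome choose one admissible $(\bar U,\bar\Lambda)$ producing it, and put $\bar L=\bar U\bar\Lambda\bar U'$ in $\mathcal N$.

Since $\sum_i\min(U_{ij}^2,\tau^2)\le s\tau^2$, we have $\|U-\bar U\|_F\le2\phi$. Also $\|\Lambda-\bar\Lambda\|_F\le\sqrt r\,\tau$. Hence $\|L-\bar L\|_F\le C\phi$.

Members of $\mathcal H$ have bounded spectral norm. Lemma 1 and a union bound show that the true pair satisfies (3), except with probability $p^{-M}/3$.

Given the first subsample, $\mathcal Z_k$ is a union of at most $p^k$ subspaces of dimension at most $k+r$. The unit sphere of each has a $1/4$-net with at most $9^{k+r}$ points. Apply Lemma 1 to $H=zz'$ on these nets, with $t=CK\log p$. This shows that the true pair also satisfies (4), except with probability $p^{-M}/3$. We work on these two events.

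**Step 2: accuracy outside a few rows.** Put $F=\sqrt r(\sqrt s+m)\tau$. We claim that for any two members of $\mathcal C$ there is a set $T$ with
$$|T|\le400rm,\qquad\|\Pi_{T^c}(L_1-L_2)\|_F\le CF. \tag{7}$$

Take $A,D,\Gamma,N$ from Lemma 3. Let $\bar A=\bar L_1-\bar L_2$, and take $G,T$ from Lemma 2 applied to $\bar A$. Put $H=G^2\bar A\in\mathcal H$ and $\rho=\|G\bar A\|_F\ge\|H\|_F$. Then
$$0.99\rho^2\le\|G\bar A_{\Gamma^c}\|_F^2=\langle H,\bar A_{\Gamma^c}\rangle=\langle H,D\rangle-\langle H,N\rangle+\langle H,(\bar A-A)_{\Gamma^c}\rangle .$$
By (3), the first term is at most $2C_1(\phi\rho+\phi^2)$. Since $H$ has rank at most $2r$, the second has modulus at most $\sqrt{2r}\,\rho\|N\|\le C\rho\sqrt r\,m\tau$. The third is at most $C\rho\phi$.

It follows that $\rho\le CF$. Finally $\|\Pi_{T^c}A\|_F\le\rho+C\phi$, which proves (7).

**Step 3: sparsification.** We claim that for every $(L,\Omega)\in\mathcal C$, every unit vector $x$ and every integer $g\ge1$,
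$$\operatorname{dist}(Lx,\ \mathcal Z_{400rm+2gs})\le CF/\sqrt g. \tag{8}$$

Apply (7) to $L$ and $L_0$. Let $\Phi$ project onto the orthogonal complement of $\operatorname{range}(L_0)+\operatorname{range}(\Pi_T)$. Then $\Phi L=\Phi\Pi_{T^c}(L-L_0)$. The matrix $W=U\Lambda=LU(U'U)^{-1}$ therefore satisfies $\|\Phi W\|_F\le CF$.

Write $W=W_1+W_2$, where $W_1$ keeps the positions with $|U_{ij}|\ge\tau$. The columns $w_j$ of $W_1$ are $s$-sparse. The columns of $W_2$ have $\ell_1$ norm at most $Ms\tau$, and $\|W_2\|_F\le M\phi$. In particular, $\|\Phi W_1\|_F\le CF$.

Put $u=U'x$, so that $Lx=Wu$ and $\|u\|\le\sqrt M$. By Cauchy–Schwarz,
$$\beta:=\sum_j|u_j|\,\|\Phi w_j\|\le CF .$$
Draw $g$ independent indices with probabilities $\pi_j=|u_j|\|\Phi w_j\|/\beta$, and let $z_1$ be the average of the corresponding vectors $u_jw_j/\pi_j$. Then $\mathbb E\Phi z_1=\Phi W_1u$ and $\mathbb E\|\Phi(z_1-W_1u)\|^2\le\beta^2/g$. Fix a realization meeting this bound; it is $gs$-sparse. If $\beta=0$, take $z_1=0$.

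Next, $\|W_2u\|_1\le Cs\sqrt r\,\tau$. Let $z_2$ keep the $gs$ entries of $W_2u$ of largest modulus. Then
$$\|W_2u-z_2\|\le\|W_2u\|_1/\sqrt{gs}\le C\phi/\sqrt g .$$
The vector $z_1+z_2+(I-\Phi)(W_1u-z_1)$ proves (8).

**Step 4: the spectral error.** Apply Lemma 3 to the true and refitted pairs, so that $A=L-\widehat L$ and $D=\Sigma-\widehat L-\widehat\Omega$. Put $\theta=\|D\|$, and take a unit vector $x$ with $Dx=\pm\theta x$. We show that
$$\operatorname{dist}(Dx,\mathcal Z_k)\le\theta/9+C\tau\sqrt K. \tag{9}$$

Suppose first that $m\le s$. Take $G,T$ from Lemma 2 applied to $A$. Since $\|GA\|\le\|GA_\Gamma\|+\|A_{\Gamma^c}\|$,
$$\|\Pi_{T^c}A_\Gamma\|\le\|GA_\Gamma\|\le\tfrac19\|A_{\Gamma^c}\|\le\tfrac19(\theta+Cm\tau).$$
Decompose
$$Dx=Lx-\widehat Lx-\Pi_TA_\Gamma x-\Pi_{T^c}A_\Gamma x+Nx .$$
Approximate the first two terms by (8), with $g=\lceil\sqrt r(1+m/\sqrt s)\rceil$. The third term is supported on $T$, and the last two have just been bounded. This choice of $g$ gives
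$$F^2/g\le(s\sqrt r+m\sqrt{rs})\tau^2,\qquad1200rm+4gs\le1200K,$$
so (9) holds.

If $m>s$, let $T$ contain the rows in which $U$ or $\widehat U$ has an entry of modulus at least $\tau$. Then $|T|\le2rs\le k$ and $\|\Pi_{T^c}A\|_F\le C\phi$. Hence $\|\Pi_{T^c}Dx\|\le C\phi+Cm\tau\le C\tau\sqrt K$, and (9) holds again.

The set $\mathcal Z_k$ is closed under scalar multiplication. By (9), either $\theta\le C\tau\sqrt K$ or some $z\in\mathcal Z_k$ satisfies $\|z-x\|\le1/4$. In the second case, (4) for both pairs gives
$$\tfrac7{16}\theta\le|z'Dz|\le2C_2\big(\tfrac54\big)^2\tau\sqrt K .$$
Thus $\theta\le C\tau\sqrt K$ in both cases.

**Step 5: selection.** There are at most $p^6$ vectors $x_{ab}$, and they are independent of $S_3$. By Lemma 1, $[S_3-\Sigma]\le C\tau$ except with probability $p^{-M}/3$. For the true triple $a$,
$$\|\widehat\Sigma-\widehat\Sigma_a\|=[\widehat\Sigma-\widehat\Sigma_a]\le2[\widehat\Sigma_a-S_3]\le2\|\widehat\Sigma_a-\Sigma\|+C\tau .$$
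This proves the bound in probability. The loss is bounded and $p^{-M}\le1/n\le\tau$, which gives the bound in expectation. □

### A.3 Proof of Proposition 1

Put $R=\Sigma-\widetilde L$. Each entry of $\eta(S-\widetilde L)$ lies between $0$ and $R_{il}$, and within $2C_1\tau$ of $R_{il}$. Its error is therefore at most
$$\min(|R_{il}|,2C_1\tau)\le\min(|\Omega_{il}|,2C_1\tau)+|(L-\widetilde L)_{il}| .$$
The first matrix on the right is symmetric with row sums at most $Cm\tau$. The second has spectral norm at most $\|L-\widetilde L\|_F$. Entrywise domination by a nonnegative matrix implies domination in spectral norm. □

### A.4 Proof of Theorem 2

In Steps 1–3 we apply Lemma 4 with $k\le rs$. The vector $y$ avoids the fixed coordinates of each construction, of which there are fewer than $p/2$ by (5). In Steps 1 and 2, $\theta=\delta\tau\sqrt k\le\delta$.

**Step 1: the terms $s$ and $s\sqrt r$.** Taking $k=s$ and $\Sigma_y=I+\theta yy'$ gives $\mathcal R(\mathcal F_\perp)\ge c\tau\sqrt s$.

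Next take $k=\lfloor s\sqrt r\rfloor$, $\Lambda=I$, $\Omega=I$ and
$$U=\begin{pmatrix}I_r\\ \theta y\iota'\end{pmatrix}.$$
Each column has capped norm at most $1+\delta k/\sqrt r\le s$. The blocks of $\Sigma_y$ that vary with $y$ are $\theta y\iota'$, its transpose, and $I+\theta^2yy'$. Lemma 4 gives $\mathcal R(\mathcal F)\ge c\tau(s\sqrt r)^{1/2}$.

**Step 2: the term $r(m\wedge s)$.** Take $b=m\wedge(s-1)$ and $k=rb$. Partition the support of $y$ into $r$ blocks of size $b$ and use (2). Lemma 4 gives $\mathcal R(\mathcal F_0)\ge c\tau\sqrt{r(m\wedge s)}$.

For the orthonormal version, suppose $s\ge4$ and $m\ge2$. Put
$$h=r\wedge(\lfloor s/2\rfloor-1),\qquad b=(m-1)\wedge\lfloor s/2\rfloor,\qquad k=hb.$$
Form $Y$ from $h$ blocks of size $b$, so that $y=Y\iota$. Let $R=(e_1,\dots,e_h)$ and $v=(\sqrt{1-\theta^2}-1)R\iota+\theta e_{h+1}$. The matrix $R+v\iota'$ has orthonormal columns. Set
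$$U=(R+v\iota'+Y)/\sqrt2,\qquad\Lambda=2I,\qquad\Omega=3I-(R+Y)(R+Y)' .$$
Then $U'U=I$, and each column of $U$ has at most $h+1+b\le s$ nonzero entries. Also $I\preceq\Omega\preceq3I$, with at most $b+1\le m$ nonzero entries per column. Finally,
$$\Sigma_y-\Sigma_{y^*}=v(y-y^*)'+(y-y^*)v',\qquad\theta\le\|v\|\le\sqrt2\,\theta .$$
Lemma 4 gives $\mathcal R(\mathcal F_\perp)\ge c\tau\sqrt{(r\wedge s)(m\wedge s)}$. If $s\le3$ or $m=1$, this bound follows from Step 1.

**Step 3: the term $m\sqrt{rs}$.** In this step and the next we may assume
$$2\le r\le s,\qquad2\le m\le\sqrt{rs}/16 .$$
Otherwise $m\sqrt{rs}\le16\{m^2+s+r(m\wedge s)\}$, which is covered by Steps 1, 2 and 5.

For a parameter $\mu\in[1,m]$, put
$$h=\lfloor r/2\rfloor,\qquad b=\lceil\mu\sqrt{s/r}\rceil,\qquad d=\lfloor s/(2b)\rfloor,\qquad k=hb .$$
Then $\mu\le b\le s/8$ and $d\ge4$. Moreover,
$$\tfrac13\mu\sqrt{rs}\le k\le\mu\sqrt{rs},\qquad\tfrac18\sqrt{rs}\le\mu d\le\tfrac12\sqrt{rs}. \tag{10}$$

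Marcus et al. [2018] prove that for every $h$ and $d\ge3$, some sum of $d$ permutation matrices of order $h$ has norm at most $2\sqrt{d-1}$ on $\iota^\perp$. Divide such a sum by $\sqrt d$ and call the result $Z$. It is nonnegative, has row and column sums $\sqrt d$, and satisfies
$$Z=\sqrt d\,\iota\iota'+Z_0,\qquad\|Z_0\|\le2 .$$

Divide the coordinates into groups of sizes $h$, $hb$ and $p-h-hb$. On the second group, let $V$ consist of $h$ fixed normalized indicators of disjoint blocks of size $b$. On the third, let $Y$ have $h$ disjointly supported columns, each with $b$ entries $\pm b^{-1/2}$, and put $y=Y\iota$. For $\epsilon>0$ with $\epsilon(d+1)\le1$, define
$$U=\begin{pmatrix}I_h&-Z_0'\\0&V\\ \epsilon YZ&\epsilon Y\end{pmatrix},\qquad L=UU' .$$

Each column has at most $\max(1+bd,\ h+2b)\le s$ nonzero entries. The first two block rows have singular values in $[1/3,3]$, and the third has norm at most $\epsilon\sqrt{d+1}\le1$. Hence $\frac19I\preceq U'U\preceq10I$. With $\theta=\epsilon\sqrt d$, the blocks of $L$ that depend on $Y$ are
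$$L_{31}=\theta y\iota',\qquad L_{32}=\epsilon YV',\qquad L_{33}=\epsilon^2Y(ZZ'+I)Y'$$
and their transposes.

Let $N_Y$ consist of the blocks $L_{23},L_{32},L_{33}$, with zeros elsewhere. Its entries have modulus at most $\epsilon/b$. Its absolute row sums are at most $\epsilon+\epsilon^2(d+1)\le2\epsilon$. Let $x$ equal $\iota$ on the first group and zero elsewhere. Then
$$2I+L=\Sigma_*+\theta(yx'+xy')+N_Y, \tag{11}$$
where $\Sigma_*\succeq2I$ does not depend on $Y$ and has zero $(3,1)$ block.

Now take $\mu=m$, $\epsilon=\delta m\tau$ and $Y$ nonnegative. By (5) and (10), $\epsilon(d+1)\le\delta\tau\sqrt{rs}\le1$. Let $\Omega=2I-N_Y$. Then $I\preceq\Omega\preceq3I$, and its columns have capped norm at most $1+2\delta m\le m$. By (11),
$$\Sigma_y=\Sigma_*+\theta(yx'+xy')\in\mathcal F .$$
By (10), $c\tau(m\sqrt{rs})^{1/2}\le\theta\le2\delta\tau\sqrt k$. Lemma 4 gives $\mathcal R(\mathcal F)\ge c\tau(m\sqrt{rs})^{1/2}$.

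**Step 4: the same term under exact sparsity.** Put
$$q=\lceil10\log p\rceil,\qquad a=\delta/\sqrt n,\qquad\mu=m/(100q),\qquad\epsilon=a\mu/2 .$$
If $\mu<1$, then $m\sqrt{rs}\le C(r+s)\log p$, and Steps 1 and 2 suffice. Otherwise use the construction of Step 3 with these values. We have $\epsilon(d+1)\le a\sqrt{rs}\le1$. By (10),
$$c\tau(m\sqrt{rs})^{1/2}/\log p\le\theta\le\delta\sqrt{k/n}\le\delta. \tag{12}$$

Fix the supports of the columns of $Y$, and let their entries have signs $\sigma\in\{\pm1\}^k$. Let $\Delta_\sigma$ be the diagonal matrix carrying these signs, with ones elsewhere. Then $N_Y=\Delta_\sigma N\Delta_\sigma$ for a fixed matrix $N$ with entries in $[0,a/2]$.

Form a symmetric random matrix $\Xi$ with the same diagonal as $N$. Its entries above the diagonal are independent, and $\Xi_{il}$ has the law of Lemma 6 with $t=N_{il}$. In particular, $\Xi$ vanishes wherever $N$ does.

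The expected number of nonzero entries in a row of $\Xi-N$ is at most $4q\epsilon/a=m/50$. Let $\mathcal E$ be the event that every row has at most $m/2$ of them. Since $m\ge100q$, Chernoff's bound gives $\mathbb P(\mathcal E^c)\le p2^{-m/2}\le p^{-10}$. On $\mathcal E$, the absolute row sums of $\Xi-N$ are at most $ma\le\delta$, and those of $\Xi$ are at most $2\delta$.

Put $\Omega=2I+\Delta_\sigma(\Xi-N)\Delta_\sigma$. On $\mathcal E$, the matrix
$$\Sigma=L+\Omega=\Sigma_*+\theta(yx'+xy')+\Delta_\sigma\Xi\Delta_\sigma$$
belongs to $\mathcal F_0$, and $(\Sigma x)_i=\theta\sigma_i/\sqrt k$ on the support of $y$.

Let $\bar P_\sigma$ be the mixture of $P_\Sigma$ over $\Xi$, using $P_I$ for any matrix that is not positive definite. Define $\bar Q_\sigma$ in the same way, with $\Xi$ in place of $\Delta_\sigma\Xi\Delta_\sigma$.

Pass from $\bar P_\sigma$ to $\bar Q_\sigma$ by changing the sign of one symmetric pair of entries at a time. At each change, condition on the other entries. The covariance with the current pair of $\Xi$ removed is at least $I$ on an event that depends only on those entries and contains $\mathcal E$. Lemma 6 therefore gives
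$$\operatorname{TV}(\bar P_\sigma,\bar Q_\sigma)\le p^2(4\cdot2^{-q}+p^{-10})\le1/10 .$$

Under $\bar Q_\sigma$, changing one sign moves the covariance by $\sqrt8\,\theta/\sqrt k\le\sqrt8\,\delta/\sqrt n$ in Frobenius norm. By (6) and Pinsker's inequality, it moves $\bar Q_\sigma$ by at most $\sqrt2\,\delta+p^{-10}\le1/5$ in total variation. Lemma 5 and (12) now yield
$$\mathcal R(\mathcal F_0)\ge c\tau(m\sqrt{rs})^{1/2}/\log p .$$

**Step 5: the terms $m^2$ and $s\sqrt r$ under exact sparsity.** Take new positive integers $h,k,d,\kappa$ with $d\le h/2$ and $kd\le\kappa h/2$, and a number $a>0$ with $a^2d\le1/2$.

Draw $(J_1,\dots,J_k)$ uniformly among the tuples of $d$-subsets of $\{1,\dots,h\}$ that use each element at most $\kappa$ times. At most $kd/\kappa\le h/2$ elements can be used $\kappa$ times. Such tuples therefore exist. For the same reason, given the other sets, $J_i$ is a uniform $d$-subset of a set of at least $h/2$ elements.

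Let $W$ be the $k\times h$ matrix with rows $\sigma_ia\mathbf 1_{J_i}'$. Then $\|W\|\le a\sqrt{d\kappa}$ and $\sigma_i(W\iota)_i=ad/\sqrt h$. Padding with zeros as needed, consider the two models
$$\text{(A)}\quad\Sigma=2I+\begin{pmatrix}0&W'\\W&0\end{pmatrix},\qquad\qquad\text{(B)}\quad\Sigma=2I+UU',\quad U=\begin{pmatrix}I_h\\W\end{pmatrix}.$$
The parameters chosen below ensure $\|W\|\le1$.

Fix all rows but the $i$th. Put $w=a\mathbf 1_{J_i}$ and $e=e_{h+i}$, and let $\xi\sim N(0,I+\sigma_i(ew'+we'))$. An observation from either model can be generated from $\xi$ without knowing $(\sigma_i,J_i)$:

- In (A), add independent Gaussian noise whose covariance is $I$ plus the contribution of the other rows.
- In (B), let $U_0$ be $U$ with row $h+i$ set to zero. Form $U_0(\xi_1,\dots,\xi_h)'+\xi_{h+i}e$, and add independent $N(0,2I+(a^2d-1)ee')$ noise.

It thus suffices to bound the $\chi^2$ divergence from $P_I$ of the law of $n$ copies of $\xi$, mixed over $J_i$. The Gaussian identity $\int dP_{I+A}\,dP_{I+B}/dP_I=\det(I-AB)^{-n/2}$ gives
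$$1+\chi^2=\mathbb E(1-a^2|J\cap J^*|)^{-n}\le\mathbb Ee^{2na^2|J\cap J^*|}\le\exp\Big\{\frac{2d^2}{h}\big(e^{2na^2}-1\big)\Big\}.$$
Here $J,J^*$ are conditionally independent copies of $J_i$. The last inequality uses the domination of hypergeometric by binomial exponential moments (Hoeffding [1963]).

If $\chi^2\le1/4$, the two values of $\sigma_i$ give mixtures within $1/2$ in total variation. Lemma 5 then applies with $\theta=ad\sqrt{k/h}$.

For (A), with $m\ge3$, take
$$h=k=\lfloor p/2\rfloor,\qquad d=\lfloor(m-1)/2\rfloor,\qquad\kappa=2d,\qquad a=\delta\tau .$$
The exponent above is $O(p^{2\delta^2-\gamma})$, which is small. The covariance lies in $\mathcal F_\perp$ with $L=0$. Hence $\mathcal R(\mathcal F_\perp)\ge cm\tau$.

For (B), with $r\ge4$, take
$$h=r,\qquad d=\lfloor\sqrt r\rfloor,\qquad\kappa=s-1,\qquad k=\lfloor\kappa h/(2d)\rfloor,\qquad a=\delta/\sqrt n .$$
The exponent is at most $2(e^{2\delta^2}-1)$, and the covariance lies in $\mathcal F_0$. Hence $\mathcal R(\mathcal F_0)\ge c(s\sqrt r/n)^{1/2}$. The cases $m\le2$ of (A) and $r\le3$ of (B) follow from Step 1.

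The three claims now follow by combining Steps 1–5, using $\mathcal F_\perp\subset\mathcal F_0\subset\mathcal F$ and $m(r\wedge s)\le m^2+(r\wedge s)(m\wedge s)$. □
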